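# Switching cost of universal inputs for the basis transform in linear switched systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The submodels of a linear switched system (LSS) are often identified separately, each in its own state basis, and the bases are then aligned from the data around the switches. For one given system of order $n$, it suffices to switch $n$ times along each edge of a spanning tree on the $\sigma$ modes. We ask how many switches a *universal* input needs, that is, one input which aligns the bases of every system having the given submodels, from every initial state. The data are noise-free, the dwell times are at least $n$, and the submodels are minimal, stable and without poles at zero.

We give a switching sequence with $(\sigma-1)n(n+1)$ switches for which almost every continuous input is universal. For almost every set of submodels, any sequence with this property has more than $(\sigma-1)(n-1)^2$ switches, and our count is exactly optimal among sequences whose transitions form a tree. We also exhibit submodels for which every universal input, however it is designed, needs order $\sigma n^2$ switches. This last bound assumes that each mode has a fixed dwell time, or that there are at least $n/2$ inputs and $n/2$ outputs.

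## 1 Introduction

A common way to identify an LSS in state-space form is to apply a subspace method on each interval between two switches [2]. Every submodel is then known only up to its own similarity transformation. The response of the LSS depends on how these transformations are related, so they have to be recovered before the model can predict outputs [2, 3].

Bencherki, Türkay and Akçay [1] solved this problem from input-output data. They call a hybrid input persistently exciting (PE) if it determines the transformations up to a common factor. They show that it suffices to collect $n$ independent states along each edge of a spanning tree on the modes. This gives PE inputs with order $\sigma n$ switches, and they point to the design of the shortest such inputs as a problem of interest.

Whether those states are independent depends on the very transformations that are being sought. For a fixed system, a random input succeeds with probability one. It does not follow that any one input succeeds for all systems. This paper shows that, for random inputs and almost all submodels, exchanging the two quantifiers replaces $n$ switches per edge by exactly $n(n+1)$.

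### 1.1 Organization of the paper

Section 2 formulates the problem, reviews earlier work and lists the contributions. Section 3 expresses the PE property through the states at the switches. Section 4 constructs universal inputs. Section 5 derives lower bounds from cuts and forests of the transition graph. Section 6 proves a lower bound that covers every continuous input. The algorithm and the main theorem are in Section 7, followed by an example in Section 8 and conclusions in Section 9.

## 2 Problem formulation

Consider the LSS

$$x(k+1)=A_{\varphi(k)}x(k)+B_{\varphi(k)}u(k),\qquad y(k)=C_{\varphi(k)}x(k)+D_{\varphi(k)}u(k)\tag{1}$$

for $0\le k<N$, where $x(k)\in\mathbb R^n$, $u(k)\in\mathbb R^m$, $y(k)\in\mathbb R^p$ and $\varphi(k)\in\mathbb S=\{1,\dots,\sigma\}$. Throughout, $n\ge2$ and $\sigma\ge2$. The experimenter chooses the hybrid input $\omega=(\varphi,u)$ in advance. The initial state is unknown.

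Let $k_1<\dots<k_K$ be the switching times, and put $k_0=0$ and $k_{K+1}=N$. The segment $[k_i,k_{i+1})$ has mode $\nu_i$ and dwell time $\delta_i=k_{i+1}-k_i$. Thus switch $i$ leads from $\nu_{i-1}$ to $\nu_i$.

As in [1], a local model set $\hat{\mathcal P}=\{(\hat A_\nu,\hat B_\nu,\hat C_\nu,\hat D_\nu)\}_{\nu\in\mathbb S}$ is given, and

$$\hat A_\nu=T_\nu^{-1}A_\nu T_\nu,\quad \hat B_\nu=T_\nu^{-1}B_\nu,\quad \hat C_\nu=C_\nu T_\nu,\quad \hat D_\nu=D_\nu\tag{2}$$

for unknown nonsingular matrices $T_\nu$. We write $\mathcal M(\hat{\mathcal P})$ for the set of all LSSs obtained from (2) as the $T_\nu$ vary. The next two assumptions are taken from [1] and are in force throughout.

**Assumption 2.1 (Model set).** Every local model is controllable and observable, and its poles satisfy $0<|\lambda|<1$.

**Assumption 2.2 (Dwell time).** The sequence $\varphi$ visits every mode, and $\delta_i\ge n$ for $0\le i\le K$.

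The local model sets satisfying Assumption 2.1 form an open subset of a Euclidean space. "Almost every" refers to Lebesgue measure on this set, or on the space $\mathbb R^{mN}$ of continuous inputs.

**Definition 2.1.** The input $\omega$ is *PE* for a system in $\mathcal M(\hat{\mathcal P})$ and an initial state if the output determines $T_1,\dots,T_\sigma$ up to a common left factor [1]. It is *universal* for $\hat{\mathcal P}$ if it is PE for every system in $\mathcal M(\hat{\mathcal P})$ and every initial state. A switching sequence $\varphi$ is *generically universal* for $\hat{\mathcal P}$ if $(\varphi,u)$ is universal for almost every $u$.

Equivalently, $\varphi$ is generically universal if one realization of Gaussian white noise serves all the systems at once, with probability one.

**Problem 2.1 (Main problem).** How many switches must a generically universal switching sequence have?

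**Problem 2.2.** Can a specially designed continuous input lower the order of this number?

### 2.1 Motivation for universal inputs

The transformations are unknown when the test signal is chosen, and one stored signal may be applied to many plants. Only a universal input comes with a guarantee that does not involve the plant.

The systems on which a non-universal input fails may form a null set, but their effect is not confined to that set. By continuity, the linear equations for the transformations are arbitrarily close to singular for the systems nearby. For the universal inputs constructed below, the smallest singular value of these equations is bounded away from zero on every compact set of systems and initial states.

### 2.2 Related work

The alignment of local bases goes back to [2, 3], and the closest work is [1]. These papers give conditions on the data of one system. Petreczky and Bako [4] construct finite PE inputs for a given LSS with invertible state matrices, and for classes in which every input can be undone by a known input. Their universal inputs for stable LSSs have infinite length. The genericity result of [9] also concerns one fixed true system. We know of no earlier lower bound for basis alignment of higher order than $\sigma n$.

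For time-invariant systems, the fundamental lemma [5] supplies universal inputs, and online designs can be shorter [8]. Shakouri, van Waarde and Camlibel [6] proved that the excitation condition of [5] is necessary for universality. They also showed that prior knowledge can shorten universal inputs [7]. The counterexample in [6] chooses the dynamics after seeing the input. Here all the local dynamics are fixed beforehand, and only the bases and the initial state may be chosen.

The upper bound below is a dimension count in the style of Sontag [10]. Section 6 shares with [6] the idea of turning a linear relation among the inputs into a trajectory confined to a hyperplane. It also solves a lattice recursion in the space direction instead of the time direction, a device known from brickwork circuits [12].

### 2.3 Contributions

1. For every local model set, a star-shaped sequence with $(\sigma-1)n(n+1)$ switches is generically universal. With $2nm$ further switches per edge, almost every input is universal for all local model sets simultaneously.
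2. For almost every local model set, a generically universal sequence crosses every cut of the mode set at least $n(n+1)$ times and has more than $(\sigma-1)(n-1)^2$ switches. Below about a quarter of this number, almost every input fails to be universal. These bounds allow any order of the modes and any dwell times of at least $n$.
3. For $n\ge12$ and an explicit local model set, no input at all is universal when $K\le\sigma\lfloor n/2\rfloor^2/16$. This holds if each mode has a prescribed fixed dwell time, and for all dwell times of at least $n$ if $\min(m,p)\ge n/2$.

The first two items solve Problem 2.1 for almost every local model set, with the sharp leading term, and exactly when $\sigma=2$. The third answers Problem 2.2 in the negative under the stated restrictions. We do not settle Problem 2.2 for irregular dwell times when there are few inputs or outputs.

## 3 Interpolation conditions at the switches

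Put $\Upsilon(\nu,\mu)=T_\mu^{-1}T_\nu$. The state at switch $i$ has the local coordinates $\hat x_i^-=T_{\nu_{i-1}}^{-1}x(k_i)$ and $\hat x_i^+=T_{\nu_i}^{-1}x(k_i)$. From (1) and (2),

$$\hat x_i^+=\Upsilon(\nu_{i-1},\nu_i)\,\hat x_i^-,\qquad \hat x_{i+1}^-=\hat A_{\nu_i}^{\delta_i}\hat x_i^++v_i,\tag{3}$$

where

$$v_i=\sum_{k=k_i}^{k_{i+1}-1}\hat A_{\nu_i}^{\,k_{i+1}-1-k}\hat B_{\nu_i}u(k).$$

The vectors $v_i$ do not depend on the transformations. By controllability and Assumption 2.2, the linear map $u\mapsto(v_0,\dots,v_K)$ is onto. Since there are no poles at zero, we may use $\hat x_1^-$ in place of $x(0)$ as the free initial condition.

The next lemma restates the interpolation conditions of [1, 2] in the form that we need.

**Lemma 3.1.** The input $\omega$ fails to be PE for a given system and initial state if and only if there are vectors $\xi_1,\dots,\xi_\sigma\in\mathbb R^n$, not all equal, such that

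$$(\xi_{\nu_i}-\xi_{\nu_{i-1}})^Tx(k_i)=0,\qquad 1\le i\le K.\tag{4}$$

*Proof.* Let a second system have transformations $T'_\nu$ and state $x'$, and put $S_\nu=T'_\nu T_\nu^{-1}$. By observability and Assumption 2.2, the outputs agree on segment $i$ exactly when $x'(k_i)=S_{\nu_i}x(k_i)$. In that case $x'(k_{i+1})=S_{\nu_i}x(k_{i+1})$ as well. Hence the second system reproduces the output from some initial state if and only if $(S_{\nu_i}-S_{\nu_{i-1}})x(k_i)=0$ for all $i$.

If the $S_\nu$ are not all equal, a row in which they differ gives (4). Conversely, given (4), take $S_\nu=I+\varepsilon e_1\xi_\nu^T$ with a small $\varepsilon\ne0$. $\square$

The two systems in this proof have different input-output maps. Indeed, if $S_\nu x\ne S_\mu x$, they are separated by steering from $0$ to $x$ in mode $\nu$ and then staying in mode $\mu$ for $n$ samples.

A *cut* is a nonempty proper subset $\mathbb S_0\subset\mathbb S$. We write $\partial\mathbb S_0$ for the set of switches that enter or leave it. Take $\xi_\nu=\xi$ on $\mathbb S_0$ and $\xi_\nu=0$ elsewhere. Lemma 3.1 then shows that $\omega$ is not PE whenever

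$$\xi^Tx(k_i)=0\quad\text{for all }i\in\partial\mathbb S_0\text{ and some fixed }\xi\ne0.\tag{5}$$

All our lower bounds come from solving (5).

## 4 Universal hybrid inputs

We use three standard facts about semialgebraic sets [11].

- A projection of a semialgebraic set is semialgebraic.
- A dense semialgebraic subset of a Euclidean space has a null complement.
- If a semialgebraic family of affine subspaces has a parameter set of dimension $c$, and every member has codimension greater than $c$, then the union of the family is a null set.

For even $L$, the *star sequence* starts in mode 1 and consists of $\sigma-1$ consecutive blocks. Block $\nu$, for $2\le\nu\le\sigma$, has $L$ switches that alternate between the modes 1 and $\nu$. The dwell times are arbitrary, subject to Assumption 2.2.

Fix a block and number its switches $1,\dots,L$. Suppose that, for some system and initial state, the states at these switches lie in a hyperplane $\mathcal H$. Put $\mathcal H_1=T_1^{-1}\mathcal H$ and $\mathcal H_\nu=T_\nu^{-1}\mathcal H$. Within the block, (3) then uses $\Upsilon(1,\nu)$ only through its restriction $\mathcal H_1\to\mathcal H_\nu$. The two hyperplanes, this restriction, and the vector $\hat x_1^-\in\mathcal H_1$ form a parameter set of dimension

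$$2(n-1)+(n-1)^2+(n-1)=n^2+n-2.\tag{6}$$

Fix these parameters. For $2\le i\le L$, the vector $\hat x_i^-$ must lie in the hyperplane of its mode. This is an affine equation in $v_1,\dots,v_{i-1}$ that involves $v_{i-1}$ nontrivially. The $L-1$ equations are therefore independent, and they confine $u$ to an affine subspace of codimension $L-1$. For $L=n(n+1)$, this codimension exceeds (6).

Consequently, outside one null set of inputs, the states at the switches of each block span $\mathbb R^n$ for every system and every initial state. Equation (4) then forces $\xi_\nu=\xi_1$ for all $\nu$.

The local models can be added to the parameters. A controllable pair $(A,B)$ has a basis of the form $\{A^jBe_l:0\le j<\kappa_l,\ 1\le l\le m\}$ [13]. In that basis, the pair is determined by the $m$ vectors $A^{\kappa_l}Be_l$. So, up to similarity, the controllable pairs are covered by finitely many families with $nm$ parameters. Allowing both local models of a block to vary adds $2nm$ to (6). We have proved the following.

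**Theorem 4.1.** For every $\hat{\mathcal P}$, the star sequence with $L=n(n+1)$ is generically universal. With $L=n(n+1+2m)$, almost every continuous input is universal for all local model sets simultaneously.

## 5 Lower bounds from the transition graph

Let $\mathcal G$ be the multigraph with vertex set $\mathbb S$ and one edge $\{\nu_{i-1},\nu_i\}$ for each switch $i$. The idea of this section is that a change of bases can reset the state at the switches of a forest. One forest is available for each independent direction of the state, and each reset takes care of about $n$ equations in (5).

**Definition 5.1.** Let $\mathbb S_0$ be a cut and $F\subset\partial\mathbb S_0$. An *$(a,b)$-cover* of $F$ is a family of disjoint sets of switches $I_1,\dots,I_a$, with union $I$, such that:

- (i) each $I_j$ is a forest in the multigraph obtained from $\mathcal G$ by merging $\mathbb S_0$ into one vertex;
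- (ii) if no member of $I$ lies strictly between two switches $i\le i'$, then $[i,i']$ contains at most $b$ members of $F$.

Given a cover, put $f_i=e_j\in\mathbb R^a$ for $i\in I_j$, and $f_i=0$ for $i\notin I$. Let $H_\nu\in\mathbb R^{b\times b}$ and $G_\nu\in\mathbb R^{b\times a}$, with $G_\nu=0$ on $\mathbb S_0$. Consider the recursion

$$z_i^+=z_i^-+(G_{\nu_i}-G_{\nu_{i-1}})f_i,\qquad z_{i+1}^-=H_{\nu_i}^{\delta_i}z_i^+.\tag{7}$$

Let $\mathbf 1$ be the vector of ones. The *reading* at $i\in\partial\mathbb S_0$ is $\mathbf 1^Tz_i^-$ if the switch leaves $\mathbb S_0$, and $\mathbf 1^Tz_i^+$ if it enters $\mathbb S_0$.

**Lemma 5.1.** For $(H_1,\dots,H_\sigma)$ outside a proper algebraic set, the linear map from $(z_1^-,G)$ to the readings at $F$ is onto.

*Proof.* The entries of this map are polynomials in the $H_\nu$, so one surjective example suffices. Take every $H_\nu$ equal to a diagonal matrix $\Lambda$ with distinct positive entries.

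Since $I_j$ is a forest, the differences $(G_{\nu_i}-G_{\nu_{i-1}})e_j$, $i\in I_j$, can be prescribed arbitrarily. Different values of $j$ use different columns of the $G_\nu$. Hence $z_1^-$ and the vectors $z_i^+$, $i\in I$, can be prescribed independently.

The jumps at $I$ cut the trajectory into pieces, each starting from one such vector $z$. By (ii), a piece carries at most $b$ readings from $F$. They have the form $\mathbf 1^T\Lambda^tz$ with distinct integers $t\ge0$. The corresponding rows $\mathbf 1^T\Lambda^t$ are independent, because a nonzero polynomial with at most $b$ monomials has fewer than $b$ positive roots by Descartes' rule of signs. $\square$

Sequences with few switches always admit a cover.

**Lemma 5.2.** Let $a\ge1$ and $b\ge2$. If $K\le(\sigma-1)a(b-1)$, then there is a cut $\mathbb S_0$ such that $\partial\mathbb S_0$ has an $(a,b)$-cover.

*Proof.* Put $g=b-1$ and $w=ag$. Start with the partition of $\mathbb S$ into singletons. As long as two classes are joined by more than $w$ switches, merge them. Since $K\le(\sigma-1)w$, the process ends with $\tau\ge2$ classes and at most $(\tau-1)w$ switches between different classes. Some class $\mathbb S_0$ therefore has $M=|\partial\mathbb S_0|<2w$.

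Number the switches of $\partial\mathbb S_0$ as $1,\dots,M$ in time order, and color each by the class at its other end. Every color occurs at most $w$ times. It suffices to find $I\subset[1,M]$ that uses each color at most $a$ times, such that consecutive members of $\{1\}\cup I\cup\{M\}$ differ by at most $g$. The gap condition gives (ii). Splitting $I$ into $a$ sets without repeated colors gives (i).

The set $I^*=\{g+1,2g+1,\dots\}\cap[1,M]$ satisfies the gap condition. Suppose that it contains some color $c$ more than $a$ times. By averaging over the residue classes modulo $g$, there is an $o\in[2,g]$ whose class contains $c$ at most $a$ times. For $0\le j\le2a$, put

$$I^{(j)}=\big(\{lg+1:1\le l\le j\}\cup\{lg+o:l\ge j\}\big)\cap[1,M].$$

Each $I^{(j)}$ satisfies the gap condition and has at most $2a$ elements. The set $I^{(0)}$ is the class of $o$, and $I^{(2a)}=I^*$. Passing from $j$ to $j+1$ removes at most one element and adds at most one. So some $I^{(j)}$ contains $c$ exactly $a$ times, and all the other colors together occur in it at most $a$ times. $\square$

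**Theorem 5.1.** For almost every local model set $\hat{\mathcal P}$, the following hold for all switching sequences $\varphi$.

- (a) If $K\le(\sigma-1)(n-1)^2$, then $(\varphi,u)$ fails to be universal for all $u$ in a nonempty open set.
- (b) The same conclusion holds if $|\partial\mathbb S_0|<n(n+1)$ for some cut $\mathbb S_0$.
- (c) If $K\le(\sigma-1)\big(\tfrac14(n-1)^2-1\big)$, then $(\varphi,u)$ fails to be universal for almost every $u$.

*Proof.* There are countably many switching sequences, so we may fix $\varphi$.

*Parts (a) and (b).* Suppose that $F\subset\partial\mathbb S_0$ has an $(n-1,n)$-cover, and that the matrices $H_\nu=\hat A_\nu$ avoid the exceptional set of Lemma 5.1. Let $\Pi:\mathbb R^n\to\mathbb R^{n-1}$ delete the last coordinate. Put $\bar x_i=e_j-e_n$ for $i\in I_j$, and $\bar x_i=0$ for $i\notin I$. Then $\Pi\bar x_i=f_i$ and $\mathbf 1^T\bar x_i=0$. Choose an input $\bar u$ for which the system with all $T_\nu=I$ has the states $\bar x_i$ at the switches.

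For small $G_\nu\in\mathbb R^{n\times(n-1)}$ that vanish on $\mathbb S_0$, define a system by $T_\nu^{-1}=I+G_\nu\Pi$. The smooth map

$$\Phi(u;\hat x_1^-,G,\xi)=\big(\xi^Tx(k_i)\big)_{i\in\partial\mathbb S_0}$$

vanishes at $(\bar u;\bar x_1,0,\mathbf 1)$. At this point, the linearization of (3) with respect to $(\hat x_1^-,G)$ is (7). In the modes of $\mathbb S_0$, the local and true coordinates coincide. Therefore the derivative of $\Phi$ with respect to $(\hat x_1^-,G)$ is the map to the readings.

If the derivative with respect to $(\hat x_1^-,G,\xi)$ is onto, the implicit function theorem gives a solution of (5) for every $u$ near $\bar u$. Under the hypothesis of (a), Lemma 5.2 supplies a cover with $F=\partial\mathbb S_0$, and Lemma 5.1 gives surjectivity.

Under the hypothesis of (b), number the at most $n^2+n-1$ switches of $\partial\mathbb S_0$ in time order. For $1\le j\le n-1$, let $I_j$ consist of the switch numbered $j(n+1)$, if it exists. This is an $(n-1,n)$-cover of $F=\partial\mathbb S_0\setminus I$, so the readings at $F$ can be prescribed. A variation $\eta$ of $\xi$ changes no component of $\Phi$ in $F$, and it changes the component at $I_j$ by $\eta_j-\eta_n$. These numbers are arbitrary, so the derivative is again onto.

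*Part (c).* The hypothesis forces $n\ge4$. Choose an even $b$ with $|b-(n+1)/2|\le1$, and put $a=n-b$. Then $a\ge1$, $b\ge2$ and $a(b-1)\ge\frac14(n-1)^2-1$. Lemma 5.2 gives an $(a,b)$-cover of some $\partial\mathbb S_0$.

Every real $n\times n$ matrix has an invariant subspace of the even dimension $b$. Changing the local bases does not change $\mathcal M(\hat{\mathcal P})$, so we may assume that

$$\hat A_\nu=\begin{pmatrix}*&0\\ *&H_\nu\end{pmatrix},\qquad H_\nu\in\mathbb R^{b\times b}.$$

Consider the tuples $(\hat A_\nu)$ that have such a form with $(H_\nu)$ outside the exceptional set of Lemma 5.1. They form a semialgebraic set, and perturbing the $H_\nu$ shows that it is dense. It therefore contains almost every tuple.

For such a tuple, take $\xi=(0,\mathbf 1)$ and

$$T_\nu^{-1}=\begin{pmatrix}I&0\\G_\nu&I\end{pmatrix},\qquad G_\nu=0\text{ on }\mathbb S_0.$$

Let the first $a$ coordinates of the initial state be zero. The first $a$ coordinates of the state at switch $i$ then form a linear function $f_i(u)$ that does not depend on $G$. The last $b$ local coordinates obey (7), with $f_i(u)$ in place of $f_i$ and with an added forcing term that depends only on $u$.

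Thus (5) is a system of affine equations in $(z_1^-,G)$ whose coefficient matrix is polynomial in $u$. By controllability, some input gives $f_i(u)=f_i$ for all $i$. For that input, the matrix has full row rank by Lemma 5.1. Hence it has full row rank for almost every $u$, and (5) is then solvable. $\square$

**Example 1.** The design in [1] repeats the round $1\to2\to\dots\to\sigma$. Let $n\ge3$ and $h=\lfloor(n-1)/2\rfloor$, and suppose that there are at most $(\sigma-1)(n-1)h$ rounds. In every $h$-th round, select one switch $\nu\to\nu+1$, using each $\nu<\sigma$ at most $n-1$ times.

The selected switches split into $n-1$ subgraphs of the path $1,2,\dots,\sigma$. An interval as in (ii) contains at most $2h+1\le n$ switches into or out of mode 1. So $\partial\{1\}$ has an $(n-1,n)$-cover, and the proof of (a) applies. For almost every $\hat{\mathcal P}$, the cyclic design therefore needs at least of order $\sigma^2n^2$ switches to be generically universal. The star sequence needs only order $\sigma n^2$.

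## 6 A lower bound for every continuous input

Theorem 5.1 leaves room for special inputs, such as sparse pulses. For these, the equations (5) can be dependent, and surjectivity arguments are not available. We instead make (5) linear and homogeneous in the unknown bases. The difficulty is then to find a solution in which the bases are nonsingular. The next lemma provides one.

**Lemma 6.1.** For each integer $R\ge6$ there is an integer $r\in[2,R]$ with the following property. Let $M\le R^2/8+1$ and $V\in\mathbb R^{M\times R}$. Let $J\in\mathbb R^{M\times M}$ have no complex eigenspace of dimension greater than two. Then there are linearly independent vectors $s_0,\dots,s_{r-1}\in\mathbb R^R$ such that $\sum_iJ^iVs_i=0$.

*Proof.* Let $q+1$ be an integer nearest to $(R+1)/4$, and put $r=2q$. Then $q\ge1$ and

$$(q+1)(R-2q-1)\ge\tfrac18(R+1)^2-\tfrac12>M.\tag{8}$$

Let $\mathcal L_j$ be the space of vector polynomials $s(z)=\sum_{i\le j}s_iz^i$ with $\sum_iJ^iVs_i=0$. Its dimension is $(j+1)R-c_j$, where $c_j=\operatorname{rank}[V\ \ JV\ \cdots\ J^jV]$. The increments $c_j-c_{j-1}$, with $c_{-1}=0$, are nonincreasing. Hence $c_q-c_{q-1}\le M/(q+1)$, and (8) gives

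$$\dim\mathcal L_q-\dim\mathcal L_{q-1}\ge r+2.$$

*Step 1.* For every $\lambda\in\mathbb C\cup\{\infty\}$, the values $s(\lambda)$, $s\in\mathcal L_q$, span a complex space of dimension at least $r$. Here $s(\infty)$ means the coefficient of $z^q$.

To see this, complexify the spaces. Evaluation at $\infty$ has kernel $\mathcal L_{q-1}$. For finite $\lambda$, the kernel consists of the polynomials $(z-\lambda)s'(z)$ with $\deg s'<q$ and $\sum_iJ^iVs'_i\in\ker(J-\lambda I)$. Its dimension is at most $\dim\mathcal L_{q-1}+2$. In both cases the image has dimension at least $r$.

*Step 2.* Let $\gamma$ be a nonzero linear functional on the real polynomials of degree less than $r$. Apply it entrywise to vector polynomials. We claim that $\dim\gamma(\mathcal L_{r-1})\ge r$.

Let $\mathcal A$ be the space of real polynomials $f$ of degree at most $q$ such that $\gamma(z^jf)=0$ for $0\le j<q$. The members of $\mathcal A$ have a common zero $\lambda\in\mathbb C\cup\{\infty\}$. Otherwise, we could pick $f_1\ne0$ in $\mathcal A$, and then $f_2\in\mathcal A$ vanishing at none of the finitely many zeros of $f_1$. Their Sylvester matrix would be nonsingular. The polynomials $z^jf_1$ and $z^jf_2$, $0\le j<q$, would then span all polynomials of degree less than $2q$, which gives $\gamma=0$.

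Now let $w\in\mathbb R^R$ be orthogonal to $\gamma(\mathcal L_{r-1})$. Since $z^j\mathcal L_q\subset\mathcal L_{r-1}$ for $j<q$, we have $w^Ts\in\mathcal A$ for every $s\in\mathcal L_q$. Hence $w^Ts(\lambda)=0$. By Step 1, such vectors $w$ form a space of dimension at most $R-r$. This proves the claim.

*Step 3.* The coefficients of $s\in\mathcal L_{r-1}$ are dependent exactly when $\gamma(s)=0$ for some $\gamma\ne0$. By Step 2, each $\gamma$ defines a subspace of codimension at least $r$. Up to scale, $\gamma$ has $r-1$ parameters. These subspaces therefore cover only a null subset of $\mathcal L_{r-1}$. $\square$

**Theorem 6.1.** Let $d_1,\dots,d_\sigma$ and $R$ be positive integers with $6\le R\le n/2$ and $R\le d_\nu\min(m,p)$ for all $\nu$. There is a local model set $\hat{\mathcal P}$ with the following property. If $\omega$ is universal for $\hat{\mathcal P}$, and all dwell times of each mode $\nu$ are multiples of $d_\nu$, then every cut satisfies $|\partial\mathbb S_0|>R^2/8$. In particular, $K>\sigma R^2/16$.

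*Proof.* *The local models.* The polynomial $z^{d_\nu}-1$ has real divisors of every degree up to $d_\nu$. Let $\Omega_\nu\in\mathbb R^{R\times R}$ be a direct sum of at most $\min(m,p)$ companion matrices of such divisors. Then $\Omega_\nu^{d_\nu}=I$. Put

$$\hat A_\nu=\rho_\nu\operatorname{diag}\big(\Omega_\nu,\tfrac12\Omega_\nu,\Lambda\big),$$

where the $\rho_\nu\in(0,1)$ are distinct, and $\Lambda$ is diagonal of size $n-2R$ with distinct entries in $(0,\frac12)$. Every eigenspace has dimension at most $\min(m,p)$. So $\hat B_\nu$ and $\hat C_\nu$ can be chosen to satisfy Assumption 2.1. Take $\hat D_\nu=0$. We label the first two diagonal blocks by $+$ and $-$. Over a complete segment, each of them acts as a scalar.

*The bases.* Fix any $u$ and a cut with $M_0=|\partial\mathbb S_0|\le R^2/8$. Let $t_1<\dots<t_{M_0}$ be the times of these switches, and call $[t_j,t_{j+1})$ period $j$. One side of the cut is active in the odd periods and the other side in the even periods.

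Take $r$ from Lemma 6.1. Name $2r$ of the state coordinates $x_0,\dots,x_{2r-1}$, and put $x_{2r}=x_0$. Define a nonsingular matrix $W_0$ as follows. For $0\le i<r$, entry $i$ of block $\pm$ of $W_0x$ is $x_{2i}\pm x_{2i+1}$. The remaining entries are the other $n-2r$ coordinates of $x$. Define $W_1$ in the same way, using $x_{2i+1}\pm x_{2i+2}$. Set

$$T_\nu=W^{-1}\operatorname{diag}(S_\nu^+,S_\nu^-,I),$$

with $W=W_0$ on the side of the odd periods and $W=W_1$ on the other side. The nonsingular $R\times R$ matrices $S_\nu^\pm$ are still to be chosen. Let $s^\pm_{\nu,i}$, $0\le i<r$, be their first $r$ rows, written as columns.

Write $x_l(j)$ for coordinate $l$ at time $t_j$. Scalars commute with $S_\nu^\pm$. Hence, for $0\le l<2r$ and $j+l$ odd,

$$(x_l\pm x_{l+1})(j+1)=\alpha_j^\pm\,(x_l\pm x_{l+1})(j)+\sum_\nu v_\nu^\pm(j)^Ts^\pm_{\nu,\lfloor l/2\rfloor}.\tag{9}$$

Here $\alpha_j^+>\alpha_j^->0$. The vector $v_\nu^\pm(j)$ is a weighted sum of the $\pm$ blocks of the vectors $v_i$ over the segments of mode $\nu$ in period $j$. Neither $\alpha_j^\pm$ nor $v_\nu^\pm(j)$ depends on the matrices $S_\nu^\pm$.

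Let $M$ be the least even integer with $M\ge\max(M_0,4)$. Then $M\le R^2/8+1$. We take $j$ modulo $M$ and also impose (9) for $M_0\le j\le M$, with $\alpha_j^+=1$, $\alpha_j^-=\frac12$ and zero forcing. This only adds constraints.

*Solving in the index $l$.* Regard each $x_l$ as a vector in $\mathbb R^M$. Since $\alpha_j^+\ne\alpha_j^-$, the two equations (9) determine $(x_{l+1}(j),x_{l+1}(j+1))$ from $(x_l(j),x_l(j+1))$. The linear part of this map has the left eigenvectors $(-\alpha_j^\pm,1)$, with eigenvalues $\mp1$. It is therefore an involution. Both of its off-diagonal entries are nonzero, because neither eigenvector lies on a coordinate axis.

Let $E_0$ and $E_1$ be the $M\times M$ matrices formed by these blocks for odd and even $j$, respectively. Put $J=E_1E_0$. Two steps of the recursion give

$$x_{2i+2}=Jx_{2i}+\sum_{\nu,\pm}V_\nu^\pm s^\pm_{\nu,i},\qquad 0\le i<r,\tag{10}$$

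where the matrices $V_\nu^\pm\in\mathbb R^{M\times R}$ depend neither on $i$ nor on the $S_\nu^\pm$.

If $Jw=\lambda w$ with $w\ne0$, then $\lambda\ne0$ and $E_0w=\lambda E_1w$. Row $j$ of this equation relates $w(j-1)$, $w(j)$ and $w(j+1)$, and its two outer coefficients are nonzero. Thus $w(1)$ and $w(2)$ determine $w$, and every eigenspace of $J$ has dimension at most two.

*Conclusion.* For each $\nu$ and each sign, Lemma 6.1 gives independent vectors $s^\pm_{\nu,i}$ such that

$$\sum_{i=0}^{r-1}J^{r-1-i}V_\nu^\pm s^\pm_{\nu,i}=0.$$

Complete them to nonsingular matrices $S_\nu^\pm$. Start the recursion from $x_0=0\in\mathbb R^M$. By (10), it ends with $x_{2r}=0=x_0$. We have thus found a solution of all the equations (9).

Choose the initial state so that the named coordinates at time $t_1$ are the numbers $x_l(1)$ of this solution. The equations (9) determine these coordinates at $t_{j+1}$ from those at $t_j$. So the true trajectory agrees with the solution at $t_1,\dots,t_{M_0}$. Its coordinate $x_0$ vanishes at all these times, which is (5). Hence $\omega$ is not universal.

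Finally, summing $|\partial\{\nu\}|>R^2/8$ over the modes counts every switch twice. $\square$

The value $R=\lfloor n/2\rfloor$ is admissible in two notable cases, provided that $n\ge12$. If each mode has a fixed dwell time, take $d_\nu$ to be that dwell time, which is at least $n$. If $\min(m,p)\ge n/2$, take $d_\nu=1$, which adds no restriction on the dwell times.

## 7 Universal basis transformation algorithm

The star sequence can be combined with the least-squares step of [1] as follows.

> **Algorithm 1. Basis transformation with a universal input**
>
> **Input:** the local model set $\hat{\mathcal P}$.
>
> 1. Let $\varphi$ be the star sequence with $L=n(n+1)$ and all dwell times equal to $n$. Draw $u$ once from a distribution that has a density.
> 2. Apply $(\varphi,u)$. Compute each $\hat x_i^+$ from the $n$ samples of segment $i$ by observability, and compute $\hat x_{i+1}^-$ from (3).
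> 3. For each block $\nu$, collect the states at its switches in two $n\times L$ matrices: $\Psi_\nu$ in the coordinates of mode $\nu$, and $\Psi'_\nu$ in those of mode 1. Put $\Upsilon_\nu=\Psi'_\nu\Psi_\nu^\dagger$ and $\Upsilon_1=I$.
>
> **Output:** the submodels $(\Upsilon_\nu\hat A_\nu\Upsilon_\nu^{-1},\ \Upsilon_\nu\hat B_\nu,\ \hat C_\nu\Upsilon_\nu^{-1},\ \hat D_\nu)$.

Equation (3) gives $\Psi'_\nu=\Upsilon(\nu,1)\Psi_\nu$. By Section 4, almost every draw makes $\Psi_\nu$ have full row rank for all systems and initial states. Then $\Upsilon_\nu=T_1^{-1}T_\nu$, and the output is the true LSS in the basis of mode 1.

Call $\varphi$ *tree-shaped* if $\mathcal G$ becomes a tree when parallel edges are identified. Each edge of that tree is the boundary of a cut, so Theorem 5.1(b) applies to it. Collecting Theorems 4.1, 5.1 and 6.1 gives the main result.

**Theorem 7.1.** Let $n,\sigma\ge2$, and let Assumptions 2.1 and 2.2 hold.

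1. For every $\hat{\mathcal P}$, the following holds with probability one. The single input drawn in Algorithm 1, which has $(\sigma-1)n(n+1)$ switches, recovers every system in $\mathcal M(\hat{\mathcal P})$ from every initial state, up to one common change of basis.
2. For almost every $\hat{\mathcal P}$, the least number $K_*$ of switches in a generically universal sequence satisfies
$$(\sigma-1)(n-1)^2<K_*\le(\sigma-1)\,n(n+1).$$
Among tree-shaped sequences, and in particular for $\sigma=2$, the minimum is exactly $(\sigma-1)n(n+1)$.
3. Let $n\ge12$, and suppose that either a fixed dwell time is prescribed for each mode or $\min(m,p)\ge n/2$. Then the least number $K_{**}$ of switches in an input that is universal for all local model sets satisfies
$$\tfrac1{16}\,\sigma\lfloor n/2\rfloor^2<K_{**}\le(\sigma-1)\,n(n+1+2m).$$
For $m\le n$, both bounds are of order $\sigma n^2$.

Assumption 2.2 gives $N\ge n(K+1)$, with equality in Algorithm 1. For almost every $\hat{\mathcal P}$, the shortest generically universal sequence therefore has length $(\sigma-1)n^3+O(\sigma n^2)$.

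## 8 Numerical example

Take $n=\sigma=2$, one input and one output, and

$$\hat A_1=\operatorname{diag}(\tfrac12,\tfrac14),\quad \hat A_2=\operatorname{diag}(\tfrac34,\tfrac14),\quad \hat B_\nu=\hat C_\nu^T=\mathbf 1,\quad \hat D_\nu=0.$$

Let the modes alternate, starting from mode 1, with all dwell times equal to 2. For any fixed system and initial state, two switches make almost every input PE. By Theorem 4.1, six switches make almost every input universal.

Five switches do not. With $T_1=T_2=I$ and $x(0)=0$, the input

$$\bar u=(0,0,0,0,128,-48,-20,6,0,0,0,0)$$

produces the states $0,\ 0,\ (16,-16)^T,\ 0,\ 0$ at the switches. Differentiate the map $\Phi$ of Section 5 with respect to $\hat x_1^-$, $G_2$ and the first entry of $\xi$, and list the switches in the order $1,2,4,5,3$. The Jacobian is block triangular, with diagonal blocks

$$\begin{pmatrix}1&1\\ 9/16&1/16\end{pmatrix},\qquad \begin{pmatrix}9&1\\ 9/4&1/16\end{pmatrix},\qquad 16.$$

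Its determinant is $27/2$. So every input near $\bar u$ fails for some system whose transformations are near the identity.

The exceptional local model sets in Theorem 5.1 do occur. Replace the second submodel by

$$\hat A_2=\tfrac12\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad \hat B_2=\hat C_2^T=e_1.$$

A visit to mode 2 now takes a state $x$ to $x/4+T_2v_i$, so the span of the states at the switches contains $T_2v_i$. Two complete visits with independent vectors $v_i$ then give a universal input with only four switches.

## 9 Conclusions

We studied inputs that align the local bases of all LSSs with given minimal submodels, from noise-free data and with dwell times of at least $n$. For almost every local model set, making almost every continuous input universal takes $(\sigma-1)(n^2+O(n))$ switches. On a tree, the exact requirement is $n(n+1)$ switches per edge, against the $n$ that suffice for one system. Over the whole model set, special inputs cannot lower the order $\sigma n^2$ when each mode has a fixed dwell time or when $\min(m,p)\ge n/2$.

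Two questions remain open. The first is whether $(\sigma-1)n(n+1)$ is also the exact minimum when the transition graph has cycles. The second is whether special inputs combined with irregular dwell times can achieve a lower order when there are few inputs or outputs.
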